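\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{note}{Note}

\title{Dropout Resistance Forces Gaussian Tails:\\ Optimality of Infinitely Divisible Noise in Private Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning, a securely aggregated sum is commonly made differentially private by letting every user add a share of an infinitely divisible noise. This keeps the sum private when users drop out. It also excludes noise with a sharp edge, such as Staircase noise and bounded noise, which gives the best confidence intervals when a trusted curator is available. One may hope to recover these by a cleverer use of the aggregator.

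We show that this is impossible in one round of secure aggregation or shuffling, whatever the users' common randomizer and the analyzer do. If a protocol has error $\alpha$ with probability $1-\eta$, then the aggregate of half of the users reveals their sum up to $O(\alpha/\sqrt{\ln(1/\eta)})$, for $\eta$ down to $e^{-\Theta(n)}$ with $n$ users. This gives tight lower bounds for real sums in the low privacy regime, for counting, and for many queries. For example, a private count whose error bound always holds needs error $\Theta(\sqrt{n\ln(1/\delta)}/\eps)$, where a curator needs $O(\ln(1/\delta)/\eps)$. We also show that, as the fraction of surviving users tends to zero, infinitely divisible noise has the least mean squared error of all such protocols with pure privacy, including the leading constant.
\end{abstract}

\section{Introduction}

\emph{Differential privacy}~\cite{DMNS} limits what the output of a computation reveals about any one person. A trusted curator can achieve it for a sum by adding noise, and is free to choose the shape of the noise. Often the best shape has a sharp edge. In the low privacy regime the Staircase distribution~\cite{GV} puts almost all of its mass uniformly on a short interval. Under $(\eps,\delta)$-differential privacy the noise can be bounded~\cite{GDGK}, and bounded noise answers $d$ queries without the factor $\sqrt{\ln d}$ that Gaussian noise loses to a union bound~\cite{DK}.

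In \emph{federated learning} there is no curator. A server learns the sum of the users' messages through secure aggregation~\cite{Bon}, and the noise must come from the users, some of whom drop out. The standard solution is to let each user add a share of an \emph{infinitely divisible} distribution~\cite{DKMMN,GX}. Such distributions have no sharp edges: unless they are constant, they are unbounded and their tails are at least Gaussian~\cite{Sato}. Pagh and Stausholm~\cite{PS} noted that Staircase noise is not infinitely divisible, designed the Arete distribution as a substitute, and asked for the best possible substitute.

This line of work rests on the premise that infinite divisibility is the right constraint. But a protocol does not have to add noise to its input. Users may send nonlinear encodings in any group, or many anonymous messages, and the server may decode in any way it likes. Without dropouts this freedom is enough to emulate a curator~\cite{BEGI}. Can it also emulate Staircase noise or bounded noise when privacy must survive dropouts?

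In this paper we show that it cannot. The Gaussian tails of infinitely divisible noise are imposed by dropout resistance itself, and the simple noise-sharing protocols are optimal for several basic tasks. The main part of the paper proves one general theorem. Appendix~\ref{sec:applications} derives the lower bounds.

\subsection*{Aggregation Protocols}

Each of $n$ users holds an input $x_i$ from a set $\X\subset\R^d$, and the server wants $\sum_i x_i$.

\begin{definition}[Aggregation protocol]\label{def:protocol}
A \emph{protocol} consists of a commutative semigroup $(\mathcal M,\oplus)$, a randomizer $\mathcal R:\X\to\mathcal M$ and an analyzer $\mathcal A:\mathcal M\to\R^d$. Both $\mathcal R$ and $\mathcal A$ may depend on $n$ and on a public random seed $\omega$. Each user runs $\mathcal R$ with independent private coins.
\begin{itemize}
\item The protocol is \emph{$(\alpha,\eta)$-accurate} if for all inputs
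\[
\Pr\Big[\big\|\mathcal A\big(\mathcal R(x_1)\oplus\dots\oplus\mathcal R(x_n)\big)-\textstyle\sum_{i=1}^n x_i\big\|_\infty>\alpha\Big]\le\eta .
\]
\item Let $m=n-t$. The protocol is \emph{$(\eps,\delta)$-private with $t$ dropouts} if the \emph{view} $\big(\omega,\ \mathcal R(x_1)\oplus\dots\oplus\mathcal R(x_m)\big)$ is $(\eps,\delta)$-differentially private in the inputs $x_1,\dots,x_m$ of the survivors.
\end{itemize}
\end{definition}

Secure aggregation is the case where $\mathcal M$ is an abelian group. The robust multi-message shuffle model~\cite{BCJM} is the case where $\mathcal M$ consists of multisets and $\oplus$ is their union. Communication and computation are unlimited, and accuracy is required only when nobody drops out. Privacy with $t$ dropouts implies privacy with fewer, by post-processing.

Here is the intuition behind our result. A server that holds the aggregate of the survivors can fill the $t$ empty places with simulated users, run the analyzer, and subtract the simulated inputs. Each such completion gives an estimate of the survivors' sum. Suppose that the server takes the largest estimate. Then no single user can have pushed the error up, since the server could have simulated that user. Suppose that the server also chooses some of the simulated users so as to make this maximum as small as possible. Then no single user can have pushed the error down either. With a soft maximum and a soft minimum, both statements hold at once in an averaged form. The resulting error depends so little on each user that it is nearly constant, and the server can subtract the constant. The sharper the edge of the noise, the closer the server can get to a true maximum and minimum, and the more noise it removes.

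\subsection*{Main Results}

For $1\le t\le n/2$, $\alpha>0$ and $\eta\ge0$ we write
\begin{equation}\label{eq:params}
m=n-t,\qquad \kappa=\frac tn,\qquad L=\min\Big\{\ln\frac1\eta,\ \frac t4\Big\},\qquad \sigma=\frac{60\,\alpha}{\sqrt{\kappa L}},
\end{equation}
with $\ln(1/0)=\infty$. We have not optimized constants. In Section~\ref{sec:main} we show the following, which makes no assumption about privacy.

\begin{theorem}[Denoising]\label{thm:main}
Consider an $(\alpha,\eta)$-accurate protocol, let $p$ be a distribution on $\X$, and assume $L\ge20$. There is a randomized function $\hat S$ of the view such that, for $x_1,\dots,x_m$ drawn independently from $p$, the error $\xi=\hat S-\sum_{i=1}^m x_i$ satisfies:
\begin{itemize}
\item[(a)] $\Pr[|\xi_j|>\sigma\sqrt u\,]\le5e^{-u}$ for every coordinate $j$ and every $1\le u\le L/2$;
\item[(b)] $\Pr[\|\xi\|_\infty>4\alpha]\le\eta$.
\end{itemize}
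\end{theorem}

So a protocol with error $\alpha$ protects the survivors only with noise of size $\sigma$. If the protocol is private then so is $\hat S$, and lower bound arguments for a curator apply to $\sigma$ in place of $\alpha$. For constant $\kappa$ this gains a factor $\sqrt L$.

In the next four corollaries $t=\lfloor n/2\rfloor$, we assume $L\ge20$, and $\alpha^*$ is the infimum of $\alpha$ over all $(\alpha,\eta)$-accurate protocols that are $(\eps,\delta)$-private with $t$ dropouts. All implied constants are absolute. We begin with the setting of~\cite{PS}.

\begin{corollary}[Low privacy regime]\label{cor:low}
Let $\X=[0,1]$, $\eps\ge30$, $0\le\delta\le1/5$, $n\ge10\eps$ and $\eps^2e^{-\eps}\le\eta\le e^{-20}$. Then
\[
\alpha^*=\Theta\Big(\frac{e^{-\eps}}{\eta}\sqrt{\ln(1/\eta)}\Big),
\]
and this is attained by infinitely divisible noise with $\delta=0$.
\end{corollary}

The Staircase mechanism has error $e^{-\eps}/\eta$ (see Appendix~\ref{sec:basics}). Hence no dropout-resistant protocol matches its confidence intervals, and the gap can be of order $\sqrt\eps$. This contrasts with mean squared error, where it can be matched up to a constant factor~\cite{HM}.

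\begin{corollary}[Counting]\label{cor:count}
Let $\X=\{0,1\}$, $\eps\le1$, $0\le\delta\le\min\{\eps^2,e^{-20}\}$ and $\ell=\ln(1/\delta)$. If $n\ge\min\{L,\ell\}^2/\eps^2$, then
\[
\alpha^*=\Theta\Big(\frac1\eps\sqrt{L\cdot\min\{L,\ell\}}\Big).
\]
This is attained by Laplace or Gaussian shares if $\eta\ge e^{-t/4}$, and by Bernoulli shares otherwise. In particular, $\alpha^*=\Theta(\sqrt{n\ell}/\eps)$ for $\eta=0$.
\end{corollary}

A curator using truncated Laplace noise has error $O(\ell/\eps)$ with probability one. For $\eps=1$ and $\delta=n^{-2}$, the best guaranteed error is thus $O(\ln n)$ with a curator and $\Theta(\sqrt{n\ln n})$ without one.

\begin{corollary}[Many queries]\label{cor:many}
Let $\X=\{-1,1\}^d$ and $\eps\le1$. If $u=\min\{d/64,\ \ln(\eps/\delta),\ \frac12\ln(\eps^2n/d)\}$ is at least $10$, then
$\alpha^*=\Omega(\sqrt{duL}/\eps)$.
\end{corollary}

For example, let $n=(d/\eps)^4$, $\delta=n^{-2}$ and $\eta=1/d$, with $1/d\le\eps\le 1$ and $d$ large. Then $\alpha^*=\Theta(\sqrt{d\ln(1/\delta)\ln d}/\eps)$, which is the error of Gaussian shares. A curator saves the factor $\sqrt{\ln d}$~\cite{DK}.

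For a matrix $Q$, let $\gamma_2(Q)$ be the minimum, over factorizations $Q=UW$, of the largest Euclidean norm of a row of $U$ times the largest Euclidean norm of a column of $W$.

\begin{corollary}[Every workload]\label{cor:workload}
Let $\X$ be the set of columns of $Q\in\R^{d\times N}$, one of which is zero. Let $\eps\le1$, $\delta\le\eps/100$ and $n\ge8N/\eps^2$. Then $\alpha^*=\Omega(\gamma_2(Q)\sqrt L/\eps)$. If $e^{-t/4}\le\eta\le1/d$, correlated Gaussian shares match this up to a factor $O(\sqrt{\ln(1/\delta)})$, which does not depend on $Q$, $n$ or $\eta$.
\end{corollary}

Our last result concerns mean squared error. Here infinite divisibility emerges exactly, once $m$ is a small fraction of $n$. The proof, in Appendix~\ref{sec:exact}, does not use Theorem~\ref{thm:main}.

\begin{theorem}[Exact optimality]\label{thm:exact}
Fix $\eps>0$ and a bounded set $\X\subset\R^d$. Let $V$ be the infimum of $\E\|Z\|_2^2$ over infinitely divisible $Z$ for which $x\mapsto x+Z$ is $\eps$-differentially private on $\X$. Let $\MSE(n,m)$ be the infimum of the worst case mean squared error over all protocols that are $(\eps,0)$-private with $n-m$ dropouts. Then $\MSE(n,m)\le\frac nmV$, and
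\[
\frac mn\,\MSE(n,m)\to V\qquad\text{as } m\to\infty\text{ and } m/n\to0 .
\]
\end{theorem}

In this limit, the optimal infinitely divisible noise that Pagh and Stausholm asked for is also the optimal protocol.

\medskip
{\bf Discussion of the Parameters.}
The gain in Theorem~\ref{thm:main} is unbounded whenever $\eta\to0$ and $n\to\infty$ with $\kappa$ fixed. It gives nothing new for constant $\eta$. The lower bounds in the four corollaries hold for every $t\le n/2$, with $L$ as in~\eqref{eq:params} and an extra factor $\sqrt\kappa$. For counting with $\eta=0$ and $t\ge4\ell$ the bound is $\Omega(t\sqrt{\ell/n}/\eps)$. So the curator's guarantee is already out of reach when $t\gg\sqrt{n\ell}$, a vanishing fraction of the users.

\section{Related Works}\label{sec:related}

Distributed noise generation goes back to Dwork et al.~\cite{DKMMN}, who use binomial noise among other methods. The Arete distribution~\cite{PS} is infinitely divisible and has variance $O(e^{-\eps/4})$. Harrison and Manurangsi~\cite{HM} improve this to $O(e^{-2\eps/3})$, the order of the Staircase mechanism. Our upper bound in Corollary~\ref{cor:low} follows the pattern of both constructions: a narrow peak together with rare large jumps. Ghazi, Kumar, Manurangsi and Pagh~\cite{GKMP} prove a lower bound for protocols that add nonnegative infinitely divisible noise. These works study particular kinds of noise, whereas our lower bounds cover all randomizers and analyzers.

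In the shuffle model~\cite{CSUZZ}, lower bounds on the error of summation are known when each user sends a single message~\cite{BBGN}. With unlimited communication, Bitansky, Erabelli, Garg and Ishai~\cite{BEGI} show that all functions can be computed with statistical security, so some robustness requirement is needed for strong lower bounds. Balcer, Cheu, Joseph and Mao~\cite{BCJM} introduce robust shuffle privacy. They, and Cheu and Ullman~\cite{CU}, obtain lower bounds by turning a protocol into a pan-private algorithm~\cite{DNPRY}. That method cannot give our results, because a pan-private algorithm can use any additive noise for a sum by adding one sample at the start of the stream and one at the end. Balcer et al.\ ask whether the two models can be separated. Corollary~\ref{cor:count} shows that they differ already for counting, when the failure probability is small.

With a curator, Steinke and Ullman~\cite{SU} showed that the union bound over $d$ queries can be avoided under pure privacy. Dagan and Kur~\cite{DK} and Ghazi, Kumar and Manurangsi~\cite{GKM} did the same for approximate privacy.

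Several of our tools are borrowed. Completing an aggregate with simulated users is used in~\cite{BCJM,CU}, and cryptographers know it as evaluating the \emph{residual function}~\cite{HLP,HIKR}. A maximum followed by a minimum is the idea of Lasry--Lions regularization~\cite{LL}, of which our operator is a probabilistic analogue. The proof of Lemma~\ref{lem:psi} is the entropy argument familiar from parallel repetition~\cite{Raz}. After denoising, we use the covariance argument of Edmonds, Nikolov and Ullman~\cite{ENU}, and inner product tracing~\cite{DSSUV} combined with group privacy as in~\cite{SU}. To our knowledge, the two-sided estimate of Lemma~\ref{lem:chi} and its use for denoising are new.

\section{The Smoothing Operator}\label{sec:operator}

This section introduces the soft minimum of soft maxima and proves two properties of it. We refer to Appendix~\ref{sec:basics} for basic definitions. Fix a probability space $(\Omega,\mu)$, integers $n=m+t$, and reals $\lambda,\alpha>0$, and put $\Lambda=\lambda\alpha$. For finite tuples $h,r$ of points of $\Omega$, we write $|h|$ for the length and $(h,r)$ for the concatenation.

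Let $\Pi$ be a tuple of independent samples from $\mu$ whose length is Poisson with mean $s=t/8$. By the Chernoff bound,
\begin{equation}\label{eq:poissontail}
\Pr[|\Pi|>t/2]\le e^{-s}(e/4)^{4s}\le e^{-t/4}.
\end{equation}

\begin{definition}[The smoothing operator]\label{def:T}
For $w:\Omega^t\to[a,b]$ and a tuple $r$, let
\[
I_a[w](r)=\begin{cases}
\E_{Y\sim\mu^{t-|r|}}\big[e^{\lambda w(r,Y)}\big], & |r|\le t/2,\\
e^{\lambda a}, & |r|>t/2,
\end{cases}
\qquad\text{and}\qquad
\T_a[w]=-\frac1\lambda\ln\E\Big[\frac1{I_a[w](\Pi)}\Big].
\]
\end{definition}

It is immediate that, for every constant $c$,
\begin{equation}\label{eq:shift}
a\le\T_a[w]\le b\qquad\text{and}\qquad \T_{a+c}[w+c]=\T_a[w]+c .
\end{equation}

\subsection{The Influence of One Point}

Let $g:\Omega^n\to[-\alpha,\alpha]$ be symmetric, that is, invariant under permutations of its arguments. For a tuple $h$ of any length define
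\[
\psi(h)=\begin{cases}
\ln\E_{Y\sim\mu^{n-|h|}}\big[e^{\lambda g(h,Y)}\big], & |h|\le n-t/2,\\
-\Lambda, & |h|>n-t/2,
\end{cases}
\qquad\qquad
\chi(h)=-\ln\E\big[e^{-\psi(h,\Pi)}\big].
\]
Both functions are symmetric and take values in $[-\Lambda,\Lambda]$. If $|h|=m$, then $\chi(h)=\lambda\T_{-\alpha}[g(h,\cdot)]$.

We measure increments with
\[
\phi(x)=xe^x-e^x+1=\sum_{k\ge2}\frac{k-1}{k!}\,x^k .
\]
This function is nonnegative on $\R$, vanishes at $0$, and is convex and increasing on $[0,\infty)$. We write $x_+=\max\{x,0\}$. We will use twice that if a probability measure $\nu$ has density at most $e^{2\Lambda}$ with respect to a probability measure $\nu_0$, then by Jensen's inequality every bounded $F$ satisfies
\begin{equation}\label{eq:tilt}
\E_\nu[F]\le\ln\E_\nu[e^F]\le2\Lambda+\ln\E_{\nu_0}[e^F].
\end{equation}

The soft maximum controls upward increments.

\begin{lemma}\label{lem:psi}
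Let $A_h(y)=\psi(h,y)-\psi(h)$. For every tuple $h$ we have $\int\phi(A_h(y)_+)\,d\mu(y)\le4\Lambda/t$.
\end{lemma}
\begin{proof}
If $|h|+1>n-t/2$, then $\psi(h,y)=-\Lambda$, so $A_h\le0$ and the integral is zero. Otherwise let $k=n-|h|\ge t/2$. Let $\nu$ have density $e^{\lambda g(h,\cdot)-\psi(h)}\le e^{2\Lambda}$ with respect to $\nu_0=\mu^k$. By symmetry, each coordinate of $\nu$ has density $e^{A_h}$ with respect to $\mu$. In particular $\int e^{A_h}d\mu=1$. Applying~\eqref{eq:tilt} to $F(y_1,\dots,y_k)=\sum_iA_h(y_i)$, for which $\E_{\nu_0}[e^F]=1$, gives
\[
k\int\phi(A_h)\,d\mu=k\int A_he^{A_h}\,d\mu=\E_\nu[F]\le2\Lambda .
\]
The claim follows since $\phi(x_+)\le\phi(x)$.
\end{proof}

The soft minimum preserves this bound and also controls downward increments.

\begin{lemma}\label{lem:chi}
Let $B_h(y)=\chi(h,y)-\chi(h)$. For every tuple $h$ we have $\int\phi(|B_h(y)|)\,d\mu(y)\le20\Lambda/t$.
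\end{lemma}
\begin{proof}
Let $\nu_0$ be the law of $\Pi$, and let $\nu$ have density $e^{\chi(h)-\psi(h,\Pi)}\le e^{2\Lambda}$ with respect to $\nu_0$. By symmetry of $\psi$,
\begin{equation}\label{eq:B}
e^{-B_h(y)}=\E_{\nu_0}\big[e^{\chi(h)-\psi(h,\Pi,y)}\big]=\E_\nu\big[e^{-A_{(h,\Pi)}(y)}\big].
\end{equation}
Jensen's inequality gives $B_h(y)\le\E_\nu[A_{(h,\Pi)}(y)]$. The function $x\mapsto\phi(x_+)$ is convex and nondecreasing, and $\nu$ does not depend on $y$. So by Lemma~\ref{lem:psi},
\begin{equation}\label{eq:up}
\int\phi(B_h(y)_+)\,d\mu(y)\le\E_\nu\int\phi\big(A_{(h,\Pi)}(y)_+\big)\,d\mu(y)\le\frac{4\Lambda}t .
\end{equation}

For the other direction let $F(\Pi)=-\sum_{y\in\Pi}B_h(y)$. The Poisson identities~\eqref{eq:poisson} of Appendix~\ref{sec:basics} and the first equality in~\eqref{eq:B} give
\[
\E_\nu[F]=-s\int B_he^{-B_h}\,d\mu,\qquad \ln\E_{\nu_0}[e^F]=s\int\big(e^{-B_h}-1\big)\,d\mu .
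\]
Thus~\eqref{eq:tilt} says that $s\int\phi(-B_h)\,d\mu\le2\Lambda$, that is, $\int\phi(-B_h)\,d\mu\le16\Lambda/t$. Add this to~\eqref{eq:up} and use $\phi(|x|)\le\phi(x_+)+\phi(-x)$.
\end{proof}

\subsection{Properties of the Smoothing Operator}

A function with values in $[-\Lambda,\Lambda]$ can have fluctuations of order $\Lambda$. The next lemma shows that those of $\chi$ are only of order $\sqrt{\Lambda m/t}$.

\begin{lemma}[Concentration]\label{lem:conc}
Let $g:\Omega^n\to[-\alpha,\alpha]$ be symmetric, let $H\sim\mu^m$, and let $X=\lambda\T_{-\alpha}[g(H,\cdot)]$. Then
\[
\E\big[e^{\theta(X-\E X)}\big]\le\exp\big(20\,\theta^2\Lambda m/t\big)\qquad\text{for all }|\theta|\le1 .
\]
\end{lemma}
\begin{proof}
Write $H=(Y_1,\dots,Y_m)$, and let $H_{-i}$ be $H$ without $Y_i$. Then $X=\chi(H_{-i})+B_{H_{-i}}(Y_i)$. Condition on $Y_1,\dots,Y_{i-1}$, and let $\bar B(y)$ be the average of $B_{H_{-i}}(y)$ over $Y_{i+1},\dots,Y_m$. The $i$th increment of the Doob martingale of $X$ is $D_i=\bar B(Y_i)-\int\bar B\,d\mu$. Since $x\mapsto\phi(|x|)$ is convex, Lemma~\ref{lem:chi} gives $\int\phi(|\bar B|)\,d\mu\le20\Lambda/t$. Comparing power series shows that $e^{\theta x}-1-\theta x\le\theta^2\phi(|x|)$ for $|\theta|\le1$. Using also $\ln z\le z-1$, we get
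\[
\ln\E\big[e^{\theta D_i}\mid Y_1,\dots,Y_{i-1}\big]\le\int\big(e^{\theta\bar B}-1-\theta\bar B\big)\,d\mu\le20\,\theta^2\Lambda/t .
\]
Apply this for $i=m,m-1,\dots,1$.
\end{proof}

The server does not know the true sum, so it must clip its estimates around a guess. We show that the guess hardly matters. Let $\clip_{[a,b]}(x)$ be the point of $[a,b]$ nearest to $x$.

\begin{lemma}[Stability]\label{lem:stab}
Let $f:\Omega^t\to\R$ and $|c|\le\alpha$. Put $w=\clip_{[-\alpha,\alpha]}(f)$ and $w'=\clip_{[c-2\alpha,c+2\alpha]}(f)$. Then
\[
\lambda\,\big|\T_{c-2\alpha}[w']-\T_{-\alpha}[w]\big|\le e^{10\Lambda}\Big(\Pr_{z\sim\mu^t}[|f(z)|>\alpha]+e^{-t/4}\Big).
\]
\end{lemma}
\begin{proof}
Let $\pi$ be the sum in parentheses, and write $I=I_{-\alpha}[w](\Pi)$ and $I'=I_{c-2\alpha}[w'](\Pi)$. Then $I\in[e^{-\Lambda},e^\Lambda]$ and $I'\in[e^{-3\Lambda},e^{3\Lambda}]$. The functions $w$ and $w'$ are at most $3\alpha$ and agree wherever $|f|\le\alpha$. Given any value of $|\Pi|$ that is at most $t/2$, the tuple $(\Pi,Y)$ in Definition~\ref{def:T} has law $\mu^t$. Together with~\eqref{eq:poissontail} this gives $\E|I-I'|\le e^{3\Lambda}\pi$, and hence $\E|1/I-1/I'|\le e^{7\Lambda}\pi$. Both $\E[1/I]$ and $\E[1/I']$ are at least $e^{-3\Lambda}$, so their logarithms differ by at most $e^{10\Lambda}\pi$.
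\end{proof}

\begin{note}
Lemma~\ref{lem:conc} favors a large $\lambda$, since the fluctuations of $\T$ are of order $\alpha\sqrt{m/(t\Lambda)}$. Lemma~\ref{lem:stab} limits $\Lambda$ to a fraction of $L$. This is where the factor $\sqrt L$ comes from.
\end{note}

\section{Proof of Main Theorem}\label{sec:main}

We may assume that the analyzer is deterministic given $\omega$. Any coins it uses are independent of the aggregate, so the server can draw them once and treat them as part of the seed. Set $\lambda=L/(20\alpha)$, so that $\Lambda=L/20$.

\subsection{The Estimator}\label{sec:estimator}

Fix $\omega$. Let $\Omega=\X\times\mathcal M$, and let $\mu$ be the law of $(x,\mathcal R(x))$ for $x\sim p$. For a tuple $z$ of input--message pairs, let $\mathrm{in}(z)$ be the sum of its inputs and $\mathrm{agg}(z)$ the aggregate of its messages. The error of the protocol is the symmetric function
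\[
\err(z)=\mathcal A(\mathrm{agg}(z))-\mathrm{in}(z),\qquad z\in\Omega^n .
\]
Let $H\sim\mu^m$ describe the survivors, and let $S=\mathrm{in}(H)$. The view contains $\mathrm{agg}(H)$, so it determines the function
\begin{equation}\label{eq:residual}
\rho(z)=\mathcal A\big(\mathrm{agg}(H)\oplus\mathrm{agg}(z)\big)-\mathrm{in}(z)=S+\err(H,z),\qquad z\in\Omega^t .
\end{equation}
For each coordinate $j$ put
\[
g_j=\clip_{[-\alpha,\alpha]}(\err_j),\qquad b_j=\E_{H'\sim\mu^m}\T_{-\alpha}[g_j(H',\cdot)]\in[-\alpha,\alpha].
\]
The number $b_j$ depends only on the protocol, $p$ and $\omega$. The estimator draws one completion $z^0\sim\mu^t$, computes the guess $C=\rho(z^0)$, and outputs
\[
\hat S_j=\T_{C_j-2\alpha}\big[\clip_{[C_j-2\alpha,\,C_j+2\alpha]}(\rho_j)\big]-b_j,\qquad j=1,\dots,d .
\]

\subsection{Putting Things Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Probabilities are now over $\omega$, $H$ and $z^0$. Let $c=C-S=\err(H,z^0)$. By~\eqref{eq:shift} and~\eqref{eq:residual},
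\[
\xi_j=\T_{c_j-2\alpha}\big[\clip_{[c_j-2\alpha,\,c_j+2\alpha]}(\err_j(H,\cdot))\big]-b_j .
\]
By accuracy, the event $G=\{\|c\|_\infty\le\alpha\}$ has probability at least $1-\eta$. On $G$ we have $|\xi_j|\le3\alpha+|b_j|\le4\alpha$ for all $j$. This proves (b).

For (a), let $X_j=\lambda(\T_{-\alpha}[g_j(H,\cdot)]-b_j)$. Lemma~\ref{lem:conc} applies for each $\omega$ and gives $\E[e^{\theta X_j}]\le e^{\theta^2L/\kappa}$ for $|\theta|\le1$. Markov's inequality with $\theta=\pm\sqrt{u\kappa/L}$ yields
\[
\Pr\big[|X_j|>2\sqrt{uL/\kappa}\,\big]\le2e^{-u}.
\]
Next apply Lemma~\ref{lem:stab} to $f=\err_j(H,\cdot)$ and take expectations:
\[
\E\big[|\lambda\xi_j-X_j|\,\mathbf 1_G\big]\le e^{L/2}\big(\eta+e^{-t/4}\big)\le2e^{-L/2}.
\]
Hence $|\lambda\xi_j-X_j|\le1$ except with probability $\eta+2e^{-L/2}\le3e^{-u}$. Except with probability $5e^{-u}$ we therefore have
\[
|\xi_j|\le\frac{2\sqrt{uL/\kappa}+1}{\lambda}\le3\sqrt{\frac{uL}\kappa}\cdot\frac{20\alpha}L=\sigma\sqrt u .\qedhere
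\]
\end{proof}

We record one consequence. Let $\mathcal E=\{\|\xi\|_\infty\le4\alpha\}$. Integrating (a) over $1\le u\le L/2$, and bounding larger values of $\xi_j^2$ by $16\alpha^2$, gives
\begin{equation}\label{eq:second}
\E[\xi_j^2\,\mathbf 1_{\mathcal E}]\le\sigma^2(1+5/e)+80\alpha^2e^{-L/2}\le3\sigma^2 .
\end{equation}

\section{Conclusion}

We have seen that resistance to dropouts forces the error of an aggregation protocol to grow with the confidence level at least as fast as that of Gaussian noise. Staircase noise and bounded noise therefore cannot be emulated. Sharing a divisible noise is optimal up to constant factors in the settings of Corollaries~\ref{cor:low} and~\ref{cor:count}, and for every workload at fixed $\eps,\delta$ and high confidence. For mean squared error under pure privacy it is exactly optimal in the limit of few survivors.

Our proofs use that there is one round and that all users run the same randomizer. With enough interaction, general secure computation can sample any noise. We leave open the case of one round with a different randomizer for each user, and the optimal maximum error of many queries at a constant failure probability. We also do not know whether some protocol for $\X=[0,1]$ improves on the constant $V$ in Theorem~\ref{thm:exact} when $m/n$ is fixed.

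\appendix

\section{Applications}\label{sec:applications}

This appendix proves the lower bounds in Corollaries~\ref{cor:low}--\ref{cor:workload}, and Theorem~\ref{thm:exact}. The upper bounds in the corollaries are in Appendix~\ref{sec:upper}. Since $\alpha=\sigma\sqrt{\kappa L}/60$, it suffices to bound $\sigma$ from below.

\subsection{From Protocols to Central Mechanisms}

Consider a protocol that is $(\eps,\delta)$-private with $t$ dropouts, a distribution $p$, and any randomized function $\hat S$ of the view. Let $\xi=\hat S-\sum_{i\le m}x_i$. For $k\le m$ define a mechanism $M$ on inputs $x_1,\dots,x_k$ as follows. It draws $x_{k+1},\dots,x_m$ independently from $p$, generates the view, and outputs
\[
\hat S-\sum_{i=k+1}^mx_i=\sum_{i=1}^kx_i+\xi .
\]
This mechanism is $(\eps,\delta)$-differentially private, because it is so for every fixed choice of $x_{k+1},\dots,x_m$. We write $M(v)$ for its output when $x_1=\dots=x_k=v$, and $\Pr_v$ for probabilities in that experiment. Probabilities about $\xi$ without a subscript refer to all $m$ inputs being drawn from $p$. By group privacy, for all $v,v'\in\X$ and every set $O$,
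\begin{equation}\label{eq:group}
\Pr[M(v)\in O]\le e^{k\eps}\big(\Pr[M(v')\in O]+\delta/\eps\big).
\end{equation}

\begin{lemma}[Planting]\label{lem:plant}
Let $q=p(\{v\})>0$, and let $F$ be an event determined by $\xi$. Then $|\Pr_v[F]-\Pr[F]|^2\le e^{k^2/(qm)}-1$. If $m\ge k^2/q$, then also $\Pr_v[F]\le2\sqrt{\Pr[F]}$.
\end{lemma}
\begin{proof}
The law of $\xi$ given the inputs does not depend on their order. So for every $k$-subset $J$ of $\{1,\dots,m\}$ we have $\Pr_v[F]=\Pr[F\mid x_i=v\text{ for all }i\in J]$. Thus $\Pr_v[F]=\E[D\mathbf 1_F]$, where $D$ is the average over $J$ of $q^{-k}\,\mathbf 1[x_i=v\text{ for all }i\in J]$. We have $\E[D]=1$. For independent uniform $k$-subsets $J,J'$,
\[
\E[D^2]=\E\big[q^{-|J\cap J'|}\big]=\sum_{i=0}^k\Big(\frac1q-1\Big)^i\,\frac{\binom ki^2}{\binom mi}\le\sum_{i=0}^k\binom ki\Big(\frac k{qm}\Big)^i\le e^{k^2/(qm)} .
\]
Both claims follow from the Cauchy--Schwarz inequality.
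\end{proof}

In the next two subsections $\hat S$ is the estimator of Theorem~\ref{thm:main}. Note that $\eta\le e^{-20}$.

\subsection{A Single Sum}

\begin{proof}[Lower bound in Corollary~\ref{cor:low}]
We have $\ln(1/\eta)\le\eps\le t/4$, so $L=\ln(1/\eta)$. The claimed bound is $O(\eps^{-3/2})$, so we may assume $\alpha\le1/32$. Let $p$ be uniform on $[0,1]$, let $k=1$, and put $r=\min\{2\sigma,4\alpha\}$. By Theorem~\ref{thm:main} with $u=4$, $\Pr[|\xi|>r]\le1/10$. Let $x,x'$ be independent and uniform. Then
\[
\Pr\big[|M(x')-x'|\le r,\ |x-x'|>1/4\big]\ge\tfrac9{10}\cdot\tfrac12 .
\]
Applying differential privacy for each fixed pair $x,x'$ gives
\[
\Pr\big[|M(x)-x'|\le r,\ |x-x'|>1/4\big]\ge e^{-\eps}(0.45-\delta)\ge e^{-\eps}/4 .
\]
On this event $|M(x)-x|>1/4-r\ge4\alpha$. Since $x'$ is independent of $(x,M(x))$, Theorem~\ref{thm:main}(b) shows that the event has probability at most $2r\eta\le4\sigma\eta$. Hence $\sigma\ge e^{-\eps}/(16\eta)$.
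\end{proof}

\begin{proof}[Lower bound in Corollary~\ref{cor:count}]
Let $p$ be uniform on $\{0,1\}$, $u=\min\{L,\ell\}/2\ge10$ and $k=\lfloor u/(4\eps)\rfloor\ge u/(8\eps)$. Then $m\ge2k^2$ and $\delta/\eps\le\sqrt\delta\le e^{-u}$. Suppose that $\sigma\sqrt u<k/2$. By Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:plant}, $\Pr_v[|\xi|\ge k/2]\le5e^{-u/2}$ for $v=0,1$. Now~\eqref{eq:group} with $O=(k/2,\infty)$ gives
\[
1-5e^{-u/2}\le e^{u/4}\big(5e^{-u/2}+e^{-u}\big)\le6e^{-u/4},
\]
which is false for $u\ge10$. Hence $\sigma\ge\sqrt u/(16\eps)$.
\end{proof}

\subsection{Many Sums}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
Let $N=d\lceil e^u\rceil$. We first choose $v_1,\dots,v_N\in\{-1,1\}^d$ such that
\begin{equation}\label{eq:spread}
\Big\|\sum_{i\in J}v_i\Big\|_2\le4d\sqrt u\qquad\text{for every set $J$ of $d$ indices.}
\end{equation}
Take them independent and uniform. A sum $Y$ of $d$ random signs has $\E[e^{Y^2/(4d)}]\le\sqrt2$, so a fixed $J$ fails with probability at most $2^{d/2}e^{-4du}$. There are at most $(eN/d)^d\le e^{d(u+2)}$ sets $J$, so a valid choice exists. Define the cones
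\[
O_i=\{z\in\R^d:\ \langle z,v_i\rangle>4\sqrt u\,\|z\|_2\}.
\]
By~\eqref{eq:spread} and Cauchy--Schwarz, every $z$ lies in fewer than $d$ of them, which is at most a fraction $e^{-u}$.

Let $p$ be the law of $v_i$ for a uniform index $i$, and let $k=\lfloor u/(2\eps)\rfloor\ge u/(4\eps)$. Then $k^2N\le de^{2u}/(2\eps^2)\le m$, so Lemma~\ref{lem:plant} applies to each $v_i$. Let $F_i$ be the event that $-\xi\in O_i$ or $\|\xi\|_2>100\sigma\sqrt d$. By~\eqref{eq:second} and Markov's inequality, the average of $\Pr[F_i]$ over $i$ is at most $e^{-u}+\eta+3\cdot10^{-4}\le4\cdot10^{-4}$. By Lemma~\ref{lem:plant} and concavity of the square root, the average of $\Pr_{v_i}[F_i]$ is at most $0.04$.

Suppose that $\sigma<k\sqrt{d/u}/1600$. Outside $F_i$ we have $8\sqrt u\,\|\xi\|_2<kd/2$. Also $4\sqrt{ud}\le d/2$. Therefore
\[
\langle kv_i+\xi,v_i\rangle\ge kd-4\sqrt u\,\|\xi\|_2>4\sqrt u\,\big(k\sqrt d+\|\xi\|_2\big)\ge4\sqrt u\,\|kv_i+\xi\|_2 ,
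\]
so $M(v_i)\in O_i$. On the other hand, for any fixed $v'\in\X$ the average of $\Pr[M(v')\in O_i]$ is at most $e^{-u}$. Averaging~\eqref{eq:group} over $i$ gives $0.96\le e^{u/2}\cdot2e^{-u}$, which is false. Hence $\sigma\ge\sqrt{du}/(6400\eps)$.
\end{proof}

\begin{proof}[Lower bound in Corollary~\ref{cor:workload}]
Let $p$ be the law of a uniformly chosen column and $k=\lceil1/\eps\rceil$. Then $k\eps\le2$ and $m\ge k^2N$. Let $\Sigma=\E[\xi\xi^{\mathsf T}\mathbf 1_{\mathcal E}]$. Fix $w\in\R^d$ and put $r=\|\Sigma^{1/2}w\|_2$. By Markov's inequality, $\Pr[|\langle w,\xi\rangle|>100r]\le\eta+10^{-4}$. By Lemma~\ref{lem:plant}, $\Pr_v[|\langle w,\xi\rangle|>100r]\le0.03$ for every column $v$.

If $k|\langle w,v\rangle|>200r$, then~\eqref{eq:group} with $v'=0$ and $O=\{z:|\langle w,z\rangle|>100r\}$ gives $0.97\le e^2(0.03+0.01)$, which is false. So $|\langle w,v\rangle|\le200\eps\|\Sigma^{1/2}w\|_2$ for all $w$. This means that $v=\Sigma^{1/2}y_v$ for some $y_v$ with $\|y_v\|_2\le200\eps$. The $j$th row of $\Sigma^{1/2}$ has norm $\sqrt{\Sigma_{jj}}\le\sqrt3\,\sigma$ by~\eqref{eq:second}. Hence $\gamma_2(Q)\le350\,\eps\sigma$.
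\end{proof}

\subsection{Mean Squared Error}\label{sec:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Laplace noise shows that $V<\infty$. For the upper bound, center $Z$ and let each user add one of $m$ shares of it. The sum of $n$ such shares has second moment $\frac nm\E\|Z\|_2^2$.

For the lower bound, take a sequence of private protocols with $m\to\infty$ and $m/n\to0$, whose worst case mean squared errors $W$ satisfy $\frac mnW\to V'<\infty$. We show that $V\le V'$. Let $\X_0$ be a countable dense subset of $\X$, and let $p$ be a distribution on $\X_0$ giving each point positive mass. Since $\delta=0$ and $\X_0^m$ is countable, for almost every seed the aggregate is $\eps$-differentially private on $\X_0^m$ given that seed. Fix such a seed for which the mean squared error on inputs drawn from $p$ is at most $W$.

We use the notation of Section~\ref{sec:estimator}. Let $\err=\sum_Jf_J$ be the Hoeffding decomposition~\cite{Hoe} with respect to $\mu^n$. Here $J$ ranges over subsets of $\{1,\dots,n\}$, and $f_J$ depends only on the coordinates in $J$ and has mean zero in each of them. The terms are orthogonal. Put $\hat S=\E_{z\sim\mu^t}[\rho(z)]-f_\emptyset$. By~\eqref{eq:residual},
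\[
\xi=\sum_{\emptyset\ne J\subset\{1,\dots,m\}}f_J(H).
\]
By symmetry, $\E\|f_J\|_2^2$ depends only on $|J|$. A fraction $\binom mi/\binom ni\le(m/n)^i$ of the sets of size $i$ lie in $\{1,\dots,m\}$. Therefore
\[
\E\|\xi\|_2^2\le\frac mnW\qquad\text{and}\qquad \E\Big\|\xi-\sum_{i=1}^mf_{\{i\}}(H)\Big\|_2^2\le\Big(\frac mn\Big)^2W\to0 .
\]
By the first bound, along a subsequence $\xi$ converges in distribution to some $Z$ with $\E\|Z\|_2^2\le V'$. By the second, $Z$ is also the limit of sums of $m$ independent, identically distributed vectors, each with second moment $O(1/m)$. So $Z$ is infinitely divisible by Lemma~\ref{lem:khinchin}.

It remains to check privacy. Take $k=1$. For each $v\in\X_0$, Lemma~\ref{lem:plant} shows that $M(v)$ converges in distribution to $v+Z$. Since $M$ is $\eps$-differentially private on $\X_0$, we get $\E[F(v+Z)]\le e^\eps\E[F(v'+Z)]$ for all $v,v'\in\X_0$ and all bounded continuous $F\ge0$. This extends to $v,v'\in\X$ by continuity, and to indicators of Borel sets by regularity of measures. Hence $V\le\E\|Z\|_2^2\le V'$.
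\end{proof}

\section{Basic Definitions}\label{sec:basics}

\subsection{Probability Distributions}

All spaces are standard Borel and all maps are measurable. A random vector $Z$ is \emph{infinitely divisible} if for every $m$ it has the law of a sum of $m$ independent, identically distributed vectors, which we call its \emph{shares}.

\begin{lemma}[Khinchin; see {\cite[Theorem 9.3]{Sato}}]\label{lem:khinchin}
Consider a triangular array of random vectors $Z_{k,i}$ in $\R^d$ that are independent within each row $k$, with $\max_i\Pr[\|Z_{k,i}\|_2>r]\to0$ for every $r>0$. If the row sums converge in distribution, the limit is infinitely divisible.
\end{lemma}

Let $\Pi$ be a tuple of independent samples from $\mu$ whose length is Poisson with mean $s$. For bounded $f$ and bounded symmetric $G$, conditioning on $|\Pi|$ gives the standard identities
\begin{equation}\label{eq:poisson}
\E\Big[G(\Pi)\sum_{y\in\Pi}f(y)\Big]=s\int f(y)\,\E[G(\Pi,y)]\,d\mu(y),\qquad
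\ln\E\Big[e^{\sum_{y\in\Pi}f(y)}\Big]=s\int(e^f-1)\,d\mu .
\end{equation}

\subsection{Differential Privacy}

A mechanism $M$ is \emph{$(\eps,\delta)$-differentially private}~\cite{DMNS,DKMMN} if $\Pr[M(x)\in O]\le e^\eps\Pr[M(x')\in O]+\delta$ for all sets $O$ and all $x,x'$ that differ in one record. The case $\delta=0$ is called \emph{pure} or $\eps$-differential privacy. The property is preserved by post-processing. For inputs that differ in $k$ records it holds with $k\eps$ and $\delta\frac{e^{k\eps}-1}{e^\eps-1}\le e^{k\eps}\delta/\eps$, which gives~\eqref{eq:group}.

For a sum of numbers in $[0,1]$, Laplace noise of scale $1/\eps$ is $\eps$-differentially private. For $\eps\le1$, $0<\delta\le1/2$ and Euclidean sensitivity $\Delta$, Gaussian noise with standard deviation $O(\Delta\sqrt{\ln(1/\delta)}/\eps)$ per coordinate is $(\eps,\delta)$-differentially private~\cite{DR}. The Staircase distribution~\cite{GV} with parameter $\gamma\in(0,1]$ is $\eps$-differentially private for sensitivity one. Its density on $(-\gamma,\gamma)$ equals $\frac{1-e^{-\eps}}{2(\gamma+e^{-\eps}(1-\gamma))}$, so its mass outside this interval is at most $e^{-\eps}/\gamma$. Taking $\gamma=e^{-\eps}/\eta$ gives the error quoted after Corollary~\ref{cor:low}.

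\section{Omitted Proofs for the Upper Bounds}\label{sec:upper}

Given a private infinitely divisible noise $Z$, each user sends $x_i$ plus one of $m$ shares of $Z$, and the analyzer outputs the sum. The survivors' aggregate is their sum plus $Z$, so the protocol is private with $t$ dropouts. Its error is a sum of $n\le2m$ shares.

\begin{proof}[Upper bound in Corollary~\ref{cor:low}]
Let $\tau=402e^{-\eps}/\eta\le1$. Let $Z$ be the sum of a Gaussian $N(0,\tau^2)$ and of $K$ Laplace variables of scale one, all independent, where $K$ is Poisson with mean $\eta/4$. This is infinitely divisible. In a sum of $n$ shares, a Laplace term occurs with probability at most $\eta/2$, and the Gaussian part has variance at most $2\tau^2$. So the protocol is $(2\tau\sqrt{\ln(4/\eta)},\eta)$-accurate.

The density of $Z$ is $f=(1-r)f_0+rf_1$, where $r=\Pr[K\ge1]\ge\eta/5$, $f_0$ is the Gaussian density, and $f_1$ is the density given $K\ge1$. The latter is the density of one Laplace variable plus an independent $Y$ with $\E|Y|\le\tau+\E[K-1\mid K\ge1]\le2$. Let $|a|\le1$. Then $f_1(z)\le ef_1(z+a)$, and by Jensen's inequality
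\[
f_1(z+a)=\tfrac12\E\big[e^{-|z+a-Y|}\big]\ge\tfrac12e^{-|z|-3}.
\]
Also $f_0(z)\le e^{-|z|}e^{\tau^2/2}/(\tau\sqrt{2\pi})\le e^{-|z|}/\tau$. Hence
\[
\frac{f(z)}{f(z+a)}\le\frac{f_0(z)+rf_1(z)}{rf_1(z+a)}\le\frac{10e^3}{\tau\eta}+e\le\frac{e^\eps}2+e\le e^\eps .\qedhere
\]
\end{proof}

\begin{proof}[Upper bound in Corollary~\ref{cor:count}]
First suppose that $L=\ln(1/\eta)$. With Laplace noise, the moment generating function of the error at $\pm\eps/2$ is $(4/3)^{n/m}\le2$, so the error is $O(L/\eps)$. With Gaussian noise it is $O(\sqrt{L\ell}/\eps)$. We use the better of the two.

Otherwise $L=t/4$. Then $L^2\ge20L>n$, so the assumption on $n$ forces $\ell<L$, and we need error $O(\sqrt{n\ell}/\eps)$. We use binomial noise as in~\cite{DKMMN}. Let $w=\sqrt{m\ell}$ and $K=\lfloor\eps m/(12w)\rfloor\le w$. If $K=0$, then $n\le24w/\eps$ and the constant output $0$ suffices. If $K\ge1$, each user sends $Kx_i$ plus a fair bit, and the analyzer subtracts $n/2$ from the sum and divides by $K$. The error is always at most $n/(2K)\le24w/\eps$.

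The survivors' bits have a binomial sum, which is within $w$ of $m/2$ except with probability $2e^{-2\ell}\le\delta$. Within distance $2w\le m/4$ of $m/2$, the ratio $(m-i)/(i+1)$ of consecutive binomial probabilities lies between $e^{-12w/m}$ and $e^{12w/m}$. So a shift by $K$ changes the probability of a value within $w$ of $m/2$ by a factor of at most $e^{12wK/m}\le e^\eps$. This gives $(\eps,\delta)$-differential privacy.
\end{proof}

\begin{proof}[Upper bound in Corollary~\ref{cor:workload}]
Write $Q=UW$, where the columns of $W$ have norm at most one and the rows of $U$ have norm at most $\gamma_2(Q)$. Let $Z=UG$, where $G$ is Gaussian noise calibrated to sensitivity two. Adding $Z$ is private by post-processing. A union bound over the coordinates gives error $O(\gamma_2(Q)\sqrt{\ln(1/\delta)\ln(2d/\eta)}/\eps)$, and $\ln(2d/\eta)=O(L)$ for $e^{-t/4}\le\eta\le1/d$. For $\X=\{-1,1\}^d$, taking $U$ to be $\sqrt d$ times the identity gives the upper bound quoted after Corollary~\ref{cor:many}.
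\end{proof}

\end{document}
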